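# Sparse Nonnegative Tensor Completion with Fewer Observations than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax risk of completing a noisy $n_1\times n_2\times n_3$ tensor that is the tensor-tensor product of a nonnegative tensor and a sparse nonnegative tensor. Known guarantees require at least as many observations as the factors have parameters. We show that the true requirement is, up to logarithmic factors, the number of parameters multiplied by the ratio of a single term of the product to the mean entry. This can be as small as $n_1+n_2$, in which case most frontal slices need not be observed at all. We prove a minimax lower bound for all values of the parameters. A semidefinite program attains it at every noise level, up to logarithmic factors, when $n_2=O(n_1)$ or the sparse factor has constant density. A second estimator attains the sample threshold in all cases. The gain is due to nonnegativity and fails for signed factors. When whole tubes are missing, nonnegativity reduces the dependence on the tube length from $n_3$ to $\log n_3$, and this is sharp.

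## I. Introduction

The tensor-tensor product [2] multiplies matrices whose entries are tubes, using cyclic convolution as the product of two tubes. In a nonnegative tensor factorization (NTF) $\mathcal X=\mathcal A\diamond\mathcal B$, each lateral slice of $\mathcal X$ is a superposition of shifted copies of $r$ patterns. With $\mathcal B$ sparse, this model has been used in tomography and image processing [3], [4].

Zhang and Ng [1] analyzed the model under noise and missing entries, following the matrix theory of [5], [6]. Let the entries of $\mathcal A,\mathcal B,\mathcal X$ be at most $1,b,c$, let $\mathcal B$ have at most $s$ nonzero entries, and put
$$D=rn_1n_3+s,\qquad \bar D=r(n_1+n_2)n_3 .$$
For $m$ observations at noise level $\sigma$, they obtained mean squared error $(\sigma^2+c^2)D/m$, up to logarithms. Their advantage over the matrix method lies in the logarithm, and their upper bound does not use the signs of the factors. Guarantees based on tubal rank alone [7]–[9] require $m\gtrsim\bar D$.

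The lower bound in [1] never exceeds the order of $b^2$. It can therefore match the upper bound only when $m\gtrsim(c/b)^2D$. The ratio $c/b$ is large whenever many parts overlap: in the synthetic experiments of [1] with $r=10$, a typical entry is about $75b$. So it has remained open how many observations the model needs, and what nonnegativity and the tensor structure contribute.

In this paper we answer these questions. In the main case $c\le bs/n_2$, the rate we find is
$$\min\left\{c^2,\ \ \min\left\{\frac{\sigma^2D}{m},\ \sigma\sqrt{\frac{bcD}{m}}\right\}+\frac{bcD}{m}\right\}.$$
For $\sigma\le c$, estimation thus becomes possible at $m\approx Db/c$. Table 1 compares the results.

**Table 1.** Results for $\sigma\le c\le bs/n_2$, without logarithmic factors. The function $\Psi$ is defined in (3), and $D'$ in Theorem 4.2.

| Method | Error bound | Observations needed | Polynomial time |
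|---|---|---|---|
| Tensor nuclear norm [9] | $c^2\bar D/m$ | $\bar D$ | Yes |
| Sparse NTF [1] | $c^2D/m$ | $D$ | Not known |
| Theorem 4.1 | $\Psi(\bar D,\bar D)$ | $\bar Db/c$ | Yes |
| Theorem 4.2 | $\min\{\Psi(D,D'),\,c\sqrt{bcD/m}\}$ | $Db/c$ | Not known |
| Lower bound, Theorem 5.1 | $\Psi(D,D)$ | $Db/c$ | |

Our contributions are the following.

1. We determine the sample threshold for all values of the parameters, up to logarithmic factors. It is smaller than the known one by a factor of up to $rn_3$.
2. We determine the minimax rate, up to logarithmic factors, outside one low-noise range described in Remark 5.1.
3. We give a polynomial-time estimator that attains this rate when $n_2=O(n_1)$ or $s\asymp rn_2n_3$. No incoherence condition is needed.
4. We separate nonnegative from signed factors, polynomially for missing entries and exponentially in $n_3$ for missing tubes.

Rates of order $m^{-1/2}$ that improve to $m^{-1}$ without noise are known for max-norm balls of matrices [10], [11]. Related norms have been used for CP decompositions [13], [14], and the max norm has been combined with the nuclear norm in [12], [26]. What is new here is that a nonnegative tensor-tensor product lies in a far smaller ball than its rank suggests, that sparsity reduces its complexity further, and that the resulting rates are sharp.

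Sections II and III give the notation and the model. Upper and lower bounds are stated in Sections IV and V. Section VI treats computation, Section VII treats the role of nonnegativity, and Section VIII concludes. The proofs are in the appendices.

## II. Preliminaries

Let $n_1,n_2,n_3\ge2$, $V=n_1n_2n_3$, $L=\log V$ and $n=n_1\vee n_2$, where $\vee$ and $\wedge$ denote maximum and minimum. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C,\epsilon_0,\epsilon_1$ are positive absolute constants. For tensors, $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise. A subscript $\Omega$ restricts the Frobenius norm or the inner product to the index set $\Omega$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. We write $H_\infty(\mathfrak S,\delta)$ for the logarithm of the least number of $\|\cdot\|_\infty$-balls of radius $\delta$, with arbitrary centers, that cover $\mathfrak S$.

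**Definition 2.1** ([2]). For $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n_2\times n_3}$, with the third index in $\mathbb Z_{n_3}$,
$$(\mathcal A\diamond\mathcal B)_{ijt}=\sum_{l}\sum_{t'}\mathcal A_{ilt'}\,\mathcal B_{l,j,t-t'} .$$
The block circulant matrix $\mathrm{bc}(\mathcal X)$ has entry $\mathcal X_{i,j,t-t'}$ in row $(i,t)$ and column $(j,t')$.

We have $\mathrm{bc}(\mathcal A\diamond\mathcal B)=\mathrm{bc}(\mathcal A)\mathrm{bc}(\mathcal B)$ and $\langle\mathrm{bc}(\mathcal X),\mathrm{bc}(\mathcal Z)\rangle=n_3\langle\mathcal X,\mathcal Z\rangle$.

**Definition 2.2.** The max norm $\|\mathbf M\|_{\max}$ is the least $\Gamma$ for which there is a positive semidefinite matrix $\begin{pmatrix}\mathbf W_1&\mathbf M\\ \mathbf M^T&\mathbf W_2\end{pmatrix}$ with all diagonal entries equal to $\Gamma$.

Besides elementary tail bounds, we use four known facts.

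- **(F1)** [15] $\|\mathbf M\|_{\max}$ is the maximum of $\|\mathrm{diag}(\mathbf u)^{1/2}\mathbf M\,\mathrm{diag}(\mathbf v)^{1/2}\|_*$ over probability vectors $\mathbf u,\mathbf v$.
- **(F2)** [16] Let $\mathbf S_i$ be independent symmetric $d\times d$ matrices with $\mathbb Ee^{\lambda\mathbf S_i}\preceq e^{\mathbf K_i}$ for some $\lambda>0$. Then $\mathbb P(\lambda_{\max}(\sum\mathbf S_i)\ge x)\le d\exp(-\lambda x+\|\sum\mathbf K_i\|)$. Also, a sum of $k$ fixed $d_1\times d_2$ matrices of norm at most one, with independent random signs, has expected norm at most $\sqrt{2k\log(d_1+d_2)}$.
- **(F3)** (Sudakov [17]) If $\mathcal G$ is standard Gaussian and $\mathbb E\sup_{\mathcal X\in\mathfrak S}\langle\mathcal G,\mathcal X\rangle\le w$, then $\mathfrak S$ contains a Euclidean $\delta$-net of size at most $\exp(Cw^2/\delta^2)$.
- **(F4)** (van Trees [18]) Let $\theta$ have a smooth density on a cube that vanishes on the boundary and has Fisher information matrix $\mathbf J$. Let the likelihood be absolutely continuous in $\theta$, with Fisher information $\mathbf F(\theta)$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^T\succeq(\mathbf J+\mathbb E\mathbf F(\theta))^{-1}$.

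## III. Sparse NTF and Completion via Tensor-Tensor Product

The unknown tensor $\mathcal X^*$ belongs to the class used for the upper bounds in [1]:
$$\mathfrak U=\{\mathcal X=\mathcal A\diamond\mathcal B:\ 0\le\mathcal A\le1,\ \ 0\le\mathcal B\le b,\ \ \|\mathcal B\|_0\le s,\ \ \mathcal X\le c\}.$$
Inequalities are entrywise, the inner dimension is $r\le n_1\wedge n_2$, and $r\le s\le rn_2n_3$. We assume
$$b\le c\le b\,(s\wedge rn_3).\tag{1}$$

*Remark 3.1.* Condition (1) loses no generality. No entry of the product exceeds $b(s\wedge rn_3)$. If $b>c$, scale each nonzero lateral slice of $\mathcal A$ to have maximum one, and scale the matching horizontal slice of $\mathcal B$ inversely. By nonnegativity that slice then has entries at most $c$. Slices of $\mathcal B$ that match zero slices of $\mathcal A$ can be set to zero.

Put $\mu=c\wedge(bs/n_2)$. Every $\mathcal X\in\mathfrak U$ satisfies $\|\mathcal X\|_1\le\mu V$, so the zero estimator has mean squared error at most $c\mu$.

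Each index $e=(i,j,t)$ belongs to $\Omega$ independently with probability $\gamma=m/V$. For $e\in\Omega$ we observe $\mathcal Y_e=\mathcal X^*_e+\Xi_e$. The noises are independent, and for some $\sigma>0$,
$$\log\mathbb Ee^{\lambda\Xi_e}\le\sigma^2\lambda^2\qquad\text{whenever }|\lambda|\le\sigma^{-1}\wedge c\sigma^{-2}.\tag{2}$$
Condition (2) remains true if $\sigma$ is increased. The minimax risk is $\mathfrak R=\inf_{\widehat{\mathcal X}}\sup_{\mathcal X^*\in\mathfrak U}\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|_F^2/V$. All rates are expressed through
$$\Psi(d,d')=\min\left\{c\mu,\ \ \min\left\{\frac{\sigma^2d}{m},\ \sigma\sqrt{\frac{b\mu d}{m}}\right\}+\frac{bc\,d'}{m}\right\}.\tag{3}$$

Let $\Gamma=\sqrt{bc\,rn_3}$, so that $\Gamma\ge c$, and define the convex set
$$\mathfrak K=\{\mathcal X:\ 0\le\mathcal X\le c,\ \ \|\mathcal X\|_1\le\mu V,\ \ \|\mathrm{bc}(\mathcal X)\|_{\max}\le\Gamma\}.$$

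**Proposition 3.1.** *We have $\mathfrak U\subseteq\mathfrak K$, and $\|\mathrm{bc}(\mathcal X)\|_*\le n_3\sqrt{b\mu rV}$ for all $\mathcal X\in\mathfrak U$.*

The proof is in Appendix A. Rank alone gives the max-norm bound $c\sqrt{rn_3}$ [19], and nonnegativity replaces $c$ by $\sqrt{bc}$. We propose the estimator
$$\widehat{\mathcal X}\in\arg\min_{\mathcal X\in\mathfrak K}\left\{\|\mathcal Y-\mathcal X\|_\Omega^2+\frac{2\rho}{n_3}\|\mathrm{bc}(\mathcal X)\|_*\right\},\qquad\rho=6\sigma\sqrt{\gamma nn_3L}.\tag{4}$$

## IV. Upper Bounds

**Theorem 4.1.** *Under (2), for every $\mathcal X^*\in\mathfrak U$, the estimator (4) satisfies*
$$\frac{\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|_F^2}{V}\lesssim L^3\,\Psi(\bar D,\bar D).$$

When $n_2\gg n_1$ and $\mathcal B$ is very sparse, $D$ is much smaller than $\bar D$. The next theorem covers this case with an estimator that searches a finite net.

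**Theorem 4.2.** *Assume (2), and let $D'=\bar D\wedge\big(D+\sqrt{(c/b)\,rn_1n_3\,s}\,\big)$.*

*(a) In all cases, $\mathfrak R\lesssim L^3\Psi(D,D')$.*

*(b) If $\sigma\ge c$, then $\mathfrak R\lesssim L^2\Psi(D,0)$.*

The proofs are in Appendices B and C. The main step for Theorem 4.2 is that the Gaussian width of $\mathfrak U$ is at most $CL^2\sqrt{b\mu VD}$. A count of parameters gives this bound only with $c$ in place of $b$.

### A. Additive Gaussian Noise

Condition (2) holds when $\sigma^2$ is the variance. The term $c^2D/m$ of [1] becomes $bcD'/m$. The term $\sigma^2D/m$ is also improved whenever it exceeds $b\mu$.

*Remark 4.1.* Take $s=rn_2n_3$ and $\sigma\le c=brn_3$. Theorem 4.1 gives error $\varepsilon c^2$ from $(n_1+n_2)\varepsilon^{-2}L^{O(1)}$ observations, whatever $r$ is. For comparison, unfold the tensor into an $n_1n_3\times n_2$ matrix, as in [1], and apply any method that is equivariant under row permutations. Let $\mathcal B\equiv b$, and let half of the horizontal slices of $\mathcal A$ equal one and the rest zero. If $m\le n_1n_3/2$, each row is unobserved with probability at least $1/2$. The method treats unobserved rows alike, so its error is $\gtrsim c^2$. The tensor structure therefore reduces the dependence on $n_3$ from linear to polylogarithmic.

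*Remark 4.2.* The authors of [1] ask for error bounds when $\ell_1$ replaces $\ell_0$. Lemma C.1 needs only $\|\mathcal B\|_1\le bs$. When all entries are observed, the expected squared error of least squares is at most $2\sigma$ times the Gaussian width. Hence least squares over the $\ell_1$ class has risk $\lesssim L^2\sigma\sqrt{b\mu D/V}$.

### B. Additive Laplace Noise

For scale $\tau$, condition (2) holds with $\sigma^2=2\tau^2$, because $-\log(1-x)\le2x$ on $[0,1/2]$.

### C. Poisson Observations

Condition (2) holds with $\sigma^2=c$, because $e^\lambda-1-\lambda\le\lambda^2$ on $[-1,1]$. Unlike in [1], the intensities need not be bounded away from zero.

## V. Minimax Lower Bounds

**Theorem 5.1.** *Suppose that the density of an observation is absolutely continuous in its parameter $x\in[0,c]$, with Fisher information at most $2/\sigma^2$. Then $\mathfrak R\gtrsim\Psi(D,0)$. If $\gamma\le\epsilon_0$, then $\mathfrak R\gtrsim\Psi(D,D)$.*

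The hypothesis holds for Gaussian and Laplace noise with the values of $\sigma$ above. The proof is in Appendix D. The constructions of [1] pair one factor with copies of the identity tensor, so that each entry consists of a single term. Ours combine many terms in each entry, and group them in blocks whose length depends on the sample size.

**Proposition 5.1.** *For Poisson observations with $c\le bs/n_2$, the conclusions of Theorem 5.1 hold with $\sigma^2=c$.*

**Corollary 5.1.** *Consider Gaussian noise, Laplace noise, or Poisson observations with $c\le bs/n_2$.*

*(a) (Sample threshold.) Let $m_*=(1+\sigma^2/c^2)\,Db/\mu$. For all values of the parameters,*
$$\mathfrak R\asymp c\mu\quad\text{if }m\le\epsilon_0m_*/4,\qquad\text{and}\qquad\mathfrak R\lesssim L^2c\mu\sqrt{m_*/m}\quad\text{for all }m.$$

*(b) (Minimax rate.) Let $\gamma\le\epsilon_0$. Then $\Psi(D,D)\lesssim\mathfrak R\lesssim L^3\Psi(D,D)$ under any one of the conditions*
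$$n_2\lesssim n_1,\qquad s\gtrsim rn_2n_3,\qquad\sigma\gtrsim c,\qquad\frac{s}{rn_1n_3}\notin\Big[\frac bc,\frac cb\Big].$$
*Under either of the first two conditions, the estimator (4) attains the upper bound.*

For the lower bound in (a), use $\Psi(D,0)$ when $\sigma>c$. When $\sigma\le c$, use $\Psi(D,D)$, noting that $Db/\mu\le2V$ forces $\gamma\le\epsilon_0$. The upper bound in (a) and the case $\sigma\gtrsim c$ of (b) follow from Theorem 4.2(b) applied with $\sigma\vee c$. The other three conditions in (b) give $D'\lesssim D$.

*Remark 5.1.* If all four conditions in (b) fail, we determine the threshold and the noise term, but not the term caused by sampling alone. There the bounds differ by the factor $D'/D\le1+\sqrt{c/b}$, besides logarithms.

## VI. Optimization Algorithm

Problem (4) is a semidefinite program. Definition 2.2 expresses the max-norm constraint as one linear matrix inequality. The nuclear norm of $\mathrm{bc}(\mathcal X)$ is the least value of $\frac12(\operatorname{tr}\mathbf Z_1+\operatorname{tr}\mathbf Z_2)$ subject to
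$$\begin{pmatrix}\mathbf Z_1&\mathrm{bc}(\mathcal X)\\ \mathrm{bc}(\mathcal X)^T&\mathbf Z_2\end{pmatrix}\succeq0 .$$
By averaging over cyclic shifts, all auxiliary matrices may be taken block circulant. The Fourier transform then splits each inequality into $n_3$ inequalities of order $n_1+n_2$.

The constant tensor $\mu/2$ is strictly feasible. The proof of Theorem 4.1 tolerates an additive error $c^2$ in the objective. Standard semidefinite solvers therefore produce an estimator with the stated guarantee in polynomial time. The guarantee in [1] applies to a global minimizer of a nonconvex problem.

## VII. The Role of Nonnegativity

Let $\mathfrak U^\pm$ be defined like $\mathfrak U$, but with the constraints $|\mathcal A|\le1$, $|\mathcal B|\le b$, $\|\mathcal B\|_0\le s$ and $|\mathcal X|\le c$.

**Proposition 7.1.** *Let $CL\le(c/b)^2\le s/n_2$ and $m\le D/C$, with $C$ large enough. For Gaussian noise of any variance, the minimax risk over $\mathfrak U^\pm$ is $\gtrsim c^2/L$.*

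In this range signed factors need about $D$ observations, while nonnegative factors need about $Db/c$ when $\sigma\le c$.

The difference is larger when whole tubes are missing, as happens with dead pixels in a spectral image. That sampling model was analyzed in [7] under incoherence of every Fourier slice. Nonnegativity of the factors can replace this assumption, with no condition on their amplitudes.

**Theorem 7.1.** *Let $n_3\ge3$, $r\le2^{n_3}$ and $1\le T\le n_1n_2/2$. Suppose that $T$ independent, uniformly chosen tubes are observed without noise. Over all $\mathcal A\diamond\mathcal B$ with entries in $[0,c]$ and nonnegative factors of inner dimension $r$, the minimax risk is*
$$\asymp c^2\min\left\{1,\ \frac{r(n_1+n_2)\log n_3}{T}\right\}.$$
*If the factors may be signed, while the entries of the product remain in $[0,c]$, the minimax risk is $\gtrsim c^2\min\{1,\ r(n_1+n_2)n_3/T\}$.*

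Propositions 5.1 and 7.1 are proved in Appendix E, and Theorem 7.1 in Appendix F.

## VIII. Concluding Remarks

The sample complexity of sparse NTF is governed by the number of parameters together with the amount of overlap between the parts. A convex program attains the optimal rate for tensors with $n_2=O(n_1)$.

Two questions remain. The first is the range in Remark 5.1, which would be closed by an entrywise version of the Euclidean covering bound (8). A similar gap exists for coverings of sumsets [23]. The second is computational: the estimators in Theorems 4.2 and 7.1 take exponential time.

## Appendix A. Proof of Proposition 3.1

Write $\mathbf X=\mathrm{bc}(\mathcal X)=\sum_{l=1}^{rn_3}\mathbf a_l\mathbf b_l^T$, where $0\le\mathbf a_l\le1$ and $0\le\mathbf b_l\le b$ are the columns of $\mathrm{bc}(\mathcal A)$ and the rows of $\mathrm{bc}(\mathcal B)$. For probability vectors $\mathbf u,\mathbf v$,
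$$\|\mathrm{diag}(\mathbf u)^{1/2}\mathbf X\,\mathrm{diag}(\mathbf v)^{1/2}\|_*\le\sum_l\Big(\sum_iu_ia_{li}^2\sum_jv_jb_{lj}^2\Big)^{1/2}\le\sum_l\sqrt{b\,(\mathbf u^T\mathbf a_l)(\mathbf b_l^T\mathbf v)}\le\sqrt{b\,rn_3\,\mathbf u^T\mathbf X\mathbf v}.$$
Since $\mathbf u^T\mathbf X\mathbf v\le c$, (F1) gives $\|\mathbf X\|_{\max}\le\Gamma$. For uniform $\mathbf u,\mathbf v$ we have $\mathbf u^T\mathbf X\mathbf v\le\mu$, which gives the nuclear-norm bound. ∎

## Appendix B. Proof of Theorem 4.1

For an index $e$, let $\mathbf E_e$ be the block circulant matrix of the unit tensor at $e$, and let $\mathbf H_e=\begin{pmatrix}0&\mathbf E_e\\ \mathbf E_e^T&0\end{pmatrix}$. Its order is $d_0=(n_1+n_2)n_3\le V$. The matrix $\mathbf H_e^2$ is a diagonal projection of rank $2n_3$, and $\sum_e\mathbf H_e^2\preceq nn_3\mathbf I$.

The first lemma adapts the matrix multiplicative weights argument of [20].

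**Lemma B.1.** *For $0<\delta\le c$, we have $H_\infty(\mathfrak K,\delta)\lesssim L^2bc\bar D/\delta^2$.*

*Proof.* Let $\mathcal X\in\mathfrak K$ and $\beta=2/(n_1+n_2)$. Take a matrix as in Definition 2.2 with diagonal $\Gamma$, and divide it by $\Gamma d_0$. The result $\mathbf P\succeq0$ has trace one, and
$$\operatorname{tr}(\mathbf P\mathbf H_e)=\beta\mathcal X_e/\Gamma,\qquad\operatorname{tr}(\mathbf P\mathbf H_e^2)=\beta .$$

Start from $\mathbf S=0$, and define $\mathcal Z_e=\Gamma\operatorname{tr}(e^{\mathbf S}\mathbf H_e)/(\beta\operatorname{tr}e^{\mathbf S})$. While some $e$ has $|\mathcal X_e-\mathcal Z_e|>\delta$, add $\log(\mathbf I+\eta\mathbf H_e)$ to $\mathbf S$, where $\eta=\pm\delta/(2\Gamma)$ has the sign of $\mathcal X_e-\mathcal Z_e$.

The potential $\log\operatorname{tr}e^{\mathbf S}-\operatorname{tr}(\mathbf P\mathbf S)$ is nonnegative and starts at $\log d_0$. By the Golden–Thompson inequality $\operatorname{tr}e^{\mathbf S+\mathbf S'}\le\operatorname{tr}(e^{\mathbf S}e^{\mathbf S'})$, a step increases its first term by at most $\eta\beta\mathcal Z_e/\Gamma$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the step increases $\operatorname{tr}(\mathbf P\mathbf S)$ by at least $\eta\beta\mathcal X_e/\Gamma-\eta^2\beta$. The potential thus drops by at least $\beta\delta^2/(4\Gamma^2)$.

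The process therefore stops within $2Lbc\bar D/\delta^2$ steps. The final $\mathcal Z$ is determined by the sequence of indices and signs, and each step has at most $2V$ choices. ∎

**Lemma B.2.** *Let $\mathcal X^*\in\mathfrak S\subseteq[0,c]^V$. Suppose that $H_\infty(\mathfrak S,\delta)\le E/\delta^2$ for $cV^{-2}\le\delta\le c$, where $E\ge c^2L$. With probability at least $1-V^{-3}$, the following hold for all $\Delta=\mathcal X-\mathcal X^*$ with $\mathcal X\in\mathfrak S$.*

*(i) $\gamma\|\Delta\|_F^2\lesssim\|\Delta\|_\Omega^2+EL$.*

*(ii) If $|\Delta_e|\le\zeta$ on $\Omega$, then $\gamma\sum_e\Delta_e^2\,1\{|\Delta_e|>6\zeta\}\lesssim EL$.*

*Proof.* For a fixed index set $I$, Chernoff's bound gives $\gamma|I|\le2|I\cap\Omega|+8x$ with probability at least $1-e^{-x}$. Consider the $O(L)$ scales $\delta=2^{-j}c\ge cV^{-2}$. For each center $\mathcal Z$ of a $\delta$-cover, apply the bound to $I=\{e:|\mathcal Z_e-\mathcal X_e^*|>2\delta\}$ with $x=E/\delta^2+CL$. A union bound gives, for all $\Delta$ and all scales,
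$$\gamma\,\#\{e:|\Delta_e|>3\delta\}\le2\,\#\{e\in\Omega:|\Delta_e|>\delta\}+CE/\delta^2 .$$
Entries with $|\Delta_e|\le6cV^{-2}$ contribute at most $c^2$ in total. Every other entry satisfies $3\delta<|\Delta_e|\le6\delta$ at some scale. Multiply the display by $36\delta^2$. Summing over all scales gives (i), and summing over the scales $\delta>\zeta$ gives (ii). ∎

We now prove the theorem. Put $\Delta=\widehat{\mathcal X}-\mathcal X^*$. Both tensors lie in $\mathfrak K$, so $\|\Delta\|_F^2\le2c\mu V$ always.

Suppose first that $\gamma nn_3<L(1\vee\sigma^2/c^2)$. Since $n_1\wedge n_2\le b\bar D/c$, we get $m\le L(1\vee\sigma^2/c^2)\,b\bar D/c$. Then $\Psi(\bar D,\bar D)\ge c\mu/L$, and the claim follows.

Otherwise $\lambda=\sqrt{L/(\gamma\sigma^2nn_3)}$ is admissible in (2). The eigenvalues of $\mathbf H_e$ lie in $\{0,\pm1\}$, so
$$\mathbb E\exp(\lambda1_{e\in\Omega}\Xi_e\mathbf H_e)\preceq\exp(2\gamma\sigma^2\lambda^2\mathbf H_e^2).$$
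By (F2), $\|\sum_{e\in\Omega}\Xi_e\mathbf E_e\|\le\rho$ with probability at least $1-V^{-3}$. On this event, comparing the objective at $\widehat{\mathcal X}$ and $\mathcal X^*$ gives
$$\|\Delta\|_\Omega^2\le\frac{2\rho}{n_3}\Big(\|\mathrm{bc}(\Delta)\|_*+\|\mathrm{bc}(\mathcal X^*)\|_*-\|\mathrm{bc}(\widehat{\mathcal X})\|_*\Big).$$

We bound the bracket in two ways, as in [24]. By the triangle inequality it is at most $2\|\mathrm{bc}(\mathcal X^*)\|_*$. Next, write $\mathrm{bc}(\Delta)=\mathbf N_1+\mathbf N_2$, where $\mathbf N_2$ is the part orthogonal to both the row space and the column space of $\mathrm{bc}(\mathcal X^*)$. The nuclear norms of $\mathbf N_2$ and $\mathrm{bc}(\mathcal X^*)$ add, so the bracket is at most $2\|\mathbf N_1\|_*$. Since $\mathbf N_1$ has rank at most $2rn_3$, this is at most $2n_3\sqrt{2r}\|\Delta\|_F$.

Proposition 3.1 and Lemmas B.1 and B.2 now give
$$\gamma\|\Delta\|_F^2\lesssim\rho\min\big\{\sqrt{b\mu rV},\ \sqrt r\,\|\Delta\|_F\big\}+L^3bc\bar D .$$
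Substituting $\rho$ and solving for $\|\Delta\|_F$ gives the stated bound. The exceptional events add at most $4c\mu V^{-3}\lesssim\Psi(\bar D,\bar D)$ to the risk. ∎

## Appendix C. Proof of Theorem 4.2

**Lemma C.1.** *For a standard Gaussian tensor $\mathcal G$, we have $\mathbb E\sup_{\mathcal X\in\mathfrak U}\langle\mathcal G,\mathcal X\rangle\lesssim L^2\sqrt{b\mu VD}$. This also holds if $\|\mathcal B\|_0\le s$ is replaced by $\|\mathcal B\|_1\le bs$.*

*Proof.* We first treat indicators, by Maurey sampling and chaining as in [21], [22]. Let $1_S\in\{0,1\}^{n_1\times1\times n_3}$ and $1_T\in\{0,1\}^{1\times n_2\times n_3}$, with $|S|=u\ge1$ and $|T|=v\ge1$. Put $w=w(u,v)=u\sqrt v+v\sqrt u$.

Draw $k$ independent uniform points $z_i$ of $S$. Each $\mathrm{bc}(1_{\{z_i\}})$ has norm one, so symmetrization and (F2) give
$$\mathbb E\Big\|\mathrm{bc}\Big(1_S-\frac uk\sum_{i\le k}1_{\{z_i\}}\Big)\Big\|\lesssim u\sqrt{L/k}.$$
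Hence the indicators of $u$-element sets are covered by $V^k$ balls of radius $Cu\sqrt{L/k}$ in the norm $\|\mathrm{bc}(\cdot)\|$. After doubling the radius, the centers may be taken to be such indicators. The same holds for $T$. Moreover,
$$\|1_S\diamond1_T-1_{S'}\diamond1_{T'}\|_F\le\|\mathrm{bc}(1_S-1_{S'})\|\sqrt v+\sqrt u\,\|\mathrm{bc}(1_T-1_{T'})\| .$$
So the products $1_S\diamond1_T$ have a Euclidean net of radius $Cw\sqrt{L/k}$ and size $V^{2k}$. Each product has norm at most $w$, and for $k\ge V$ the net can be the whole family.

Chain along $k=1,2,4,\dots$. There are $O(L)$ levels. The links at level $k$ number at most $V^{4k}$ and have length $\lesssim w\sqrt{L/k}$, so each level contributes $O(wL)$ to the expected maximum. Thus $\mathbb E\max_{S,T}\langle\mathcal G,1_S\diamond1_T\rangle\lesssim wL^2$.

By Gaussian concentration and a union bound over $(u,v)$, there is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\lesssim L^2$ such that
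$$\langle\mathcal G,1_S\diamond1_T\rangle\le\Lambda\,w(|S|,|T|)\quad\text{for all }S,T.\tag{5}$$

Now write $\mathcal X=\sum_l\mathcal A_l\diamond\mathcal B_l$, a sum over the lateral slices of $\mathcal A$ and the horizontal slices of $\mathcal B$. Put $u_l=\|\mathcal A_l\|_1$ and $v_l=\|\mathcal B_l\|_1/b$. We have $\mathcal A_l=\int_0^11_{\{\mathcal A_l>x\}}dx$ and $\mathcal B_l=b\int_0^11_{\{\mathcal B_l>by\}}dy$. By (5) and the concavity of the square root,
$$\langle\mathcal G,\mathcal X\rangle\le b\Lambda\sum_l\sqrt{u_lv_l}\,\big(\sqrt{u_l}+\sqrt{v_l}\big).\tag{6}$$
Nonnegativity gives the identity
$$b\sum_lu_lv_l=\|\mathcal X\|_1\le\mu V.\tag{7}$$
Also $\sum_l(u_l+v_l)\le D$. By the Cauchy–Schwarz inequality, (6) is at most $\Lambda\sqrt{2b\mu VD}$. ∎

By (F3), for every $\delta>0$ the class $\mathfrak U$ contains a Euclidean $\delta\sqrt V$-net $\mathfrak N$ with
$$\log|\mathfrak N|\lesssim L^4b\mu D/\delta^2.\tag{8}$$
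There is also a simpler net. Round the entries of $\mathcal A$ and $\mathcal B/b$ down to multiples of $1/(2V^3)$. This moves each entry of $\mathcal X$ by at most $cV^{-2}$, and gives a net $\mathfrak N\subseteq\mathfrak U$ with
$$\delta=cV^{-2},\qquad\log|\mathfrak N|\lesssim DL.\tag{9}$$

**Lemma C.2.** *For $cV^{-2}\le\delta\le c$, we have $H_\infty(\mathfrak U,\delta)\lesssim L^2bcD'/\delta^2$.*

*Proof.* Lemma B.1 gives the bound with $\bar D$. For the other bound we subsample both factors, as is done for sumsets in [23]. Let $p=8Lbc/\delta^2$. If $p>1$, use the rounding net (9).

Otherwise let $p_1p_2=p$ with $p_1,p_2\le1$. Independently replace each entry $x$ of $\mathcal A$ by $p_1^{-1}\mathrm{Bern}(p_1x)$, and each entry $y$ of $\mathcal B$ by $bp_2^{-1}\mathrm{Bern}(p_2y/b)$. Each entry of the new product is a sum of independent variables in $\{0,b/p\}$, with mean $\mathcal X_e\le c$. By Bernstein's inequality, it deviates by more than $\delta$ with probability at most $2V^{-3}$.

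By Markov's inequality, some outcome is therefore $\delta$-close to $\mathcal X$ and has at most $2(p_1rn_1n_3+p_2s)$ nonzero entries in its factors. Take $p_1$ to be the point of $[p,1]$ nearest to $\sqrt{ps/(rn_1n_3)}$. The count is then at most $4(pD+\sqrt{p\,rn_1n_3s})$. Each nonzero entry is specified by one of at most $2V$ positions. Finally, $\sqrt p\le\sqrt{8L}\,(bc/\delta^2)\sqrt{c/b}$. ∎

**Lemma C.3.** *Let $\mathfrak F$ be a finite family of tensors, any two of which differ entrywise by at most $\omega\le c$. Under (2), the least squares choice $\widehat{\mathcal Z}\in\mathfrak F$ satisfies*
$$\mathbb E\|\widehat{\mathcal Z}-\mathcal X^*\|_F^2\lesssim\min_{\mathcal Z\in\mathfrak F}\|\mathcal Z-\mathcal X^*\|_F^2+(\sigma^2+\omega^2)\gamma^{-1}\log|\mathfrak F| .$$
*The same holds when the sampling and the norms are restricted to a fixed set of indices.*

*Proof.* Let $\mathcal Z^0$ attain the minimum. For $\mathcal W=\mathcal Z-\mathcal Z^0$, put $U(\mathcal W)=\frac12\|\mathcal W\|_\Omega^2-2\langle\mathcal W,\Xi\rangle_\Omega$. Optimality of $\widehat{\mathcal Z}$ gives $U(\widehat{\mathcal Z}-\mathcal Z^0)\le2\|\mathcal Z^0-\mathcal X^*\|_\Omega^2$.

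Let $\lambda=1/(16\sigma^2+16\omega^2)$. By (2),
$$\mathbb Ee^{-\lambda(\mathcal W_e^2/2-2\mathcal W_e\Xi_e)}\le e^{-\lambda\mathcal W_e^2/4}\le1-\lambda\mathcal W_e^2/8 .$$
Hence $\mathbb Ee^{-\lambda U(\mathcal W)}\le e^{-\lambda\gamma\|\mathcal W\|_F^2/8}$. By Jensen's inequality, $\mathbb E\max_{\mathcal W}\{\gamma\|\mathcal W\|_F^2/8-U(\mathcal W)\}\le\lambda^{-1}\log|\mathfrak F|$. Evaluating at $\mathcal W=\widehat{\mathcal Z}-\mathcal Z^0$ proves the lemma. ∎

We now prove the theorem. The zero estimator gives the bound $c\mu$.

For (b), apply Lemma C.3 to $\mathfrak N$ with $\omega=c\le\sigma$. The risk is $\lesssim\delta^2+\sigma^2\log|\mathfrak N|/m$. Use either (9), or (8) with $\delta^2=L^2\sigma\sqrt{b\mu D/m}$.

For (a), we may assume $\sigma<c$. Split $\Omega$ into $\Omega_1$ and $\Omega_2$ by fair coins, and put $\zeta=12\sigma L$. By (2), all noises are at most $\zeta/2$ in absolute value, except with probability $O(V^{-5})$. Choose $\mathcal X'\in\mathfrak U$ with $|\mathcal X'-\mathcal Y|\le\zeta/2$ on $\Omega_1$, or $\mathcal X'=0$ if there is none. Let $\Pi$ be the entrywise projection onto the box $[\mathcal X'-6\zeta,\mathcal X'+6\zeta]$. Lemmas B.2(ii) and C.2 give
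$$\mathbb E\|\Pi\mathcal X^*-\mathcal X^*\|_F^2\lesssim L^3bcD'/\gamma .$$

Condition on $\Omega_1$ and its data. Then $\Omega_2$ is a Bernoulli sample of the complement of $\Omega_1$, with rate at least $\gamma/2$. Apply Lemma C.3 there to the family $\Pi\mathfrak N$, with $\omega=c\wedge12\zeta$. Since $\Pi$ is a contraction, the expected squared error off $\Omega_1$, divided by $V$, is
$$\lesssim\delta^2+L^3bcD'/m+L^2\sigma^2\log|\mathfrak N|/m .$$
Exchange the roles of $\Omega_1$ and $\Omega_2$ to estimate the entries in $\Omega_1$. Finally use either (9), or (8) with $\delta^2=L^3\sigma\sqrt{b\mu D/m}$. ∎

## Appendix D. Proof of Theorem 5.1

Let $P=rn_3$. For $\mathcal U\in\mathbb R^{p\times r\times n_3}$ and $\mathcal W\in\mathbb R^{r\times q\times n_3}$, define functions on $\mathbb Z_P$ by $u_i(tr+l)=\mathcal U_{ilt}$ and $w_j(tr-l)=\mathcal W_{ljt}$, where $0\le l<r$. Then
$$(\mathcal U\diamond\mathcal W)_{ijt}=(u_i*w_j)(tr).$$
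Let $\top$ exchange the first two indices. Since $(\mathcal U\diamond\mathcal W)^\top=\mathcal W^\top\diamond\mathcal U^\top$, one construction serves for both factors.

**Lemma D.1.** *Let $h\le\alpha\le k\le\ell\le P/2$ be powers of two, and let $qh\ge r/8$. Put $d=k/h$ and $Q=q\ell/r$. For $\theta\in\mathbb R^d$, let $u_\theta=\sum_{0\le e<d}\theta_e1_{[2he,\,2he+h)}$. There are $w_1,\dots,w_q\in\{0,\frac12,1\}^{\mathbb Z_P}$, each with $\ell\alpha/k$ nonzero entries, such that the matrix $\mathbf M$ of the map $\theta\mapsto((u_\theta*w_j)(tr))_{j,t}$ has*

*(i) row sums at most $\alpha$;*

*(ii) $O(Q)$ nonzero rows;*

*(iii) at least $\epsilon_1d$ singular values whose squares are $\gtrsim K:=Qh\alpha/d$.*

*Proof.* Put $g=k/\alpha$ and $N=\ell/(hg)$, so that $K=qNh^3/r$. Take independent uniform offsets $o_j\in\mathbb Z_P$ and independent signs $\xi_{jf}$, and set
$$w_j=\sum_{0\le f<N}\frac{3+\xi_{jf}}4\,1_{o_j+2hgf+[0,h)} .$$
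Let $\phi=1_{[0,h)}*1_{[0,h)}$. It is supported on $[0,2h-2]$, it is at most $h$, and $h^3/2\le\sum\phi^2\le h^3$.

Call a pair $(e,f)$ *active* in row $(j,t)$ if $\phi(tr-o_j-2h(e+gf))\ne0$. Because $2k\le2\ell\le P$, each $e$ and each $f$ occurs in at most one active pair of a row. The points $2hgf$ are cyclically $2hg$-separated, and the active ones lie in an interval of $2hd-1$ points. So a row has at most $d/g=\alpha/h$ active pairs, which proves (i). A row has an active pair with probability at most $4\ell/P$, so the expected number of nonzero rows is at most $4Q$.

Let $\mathbf Z=2(\mathbf M(\xi)-\mathbf M(-\xi))$. Its nonzero entries are $\xi_{jf}\phi(\cdot)$, one for each active pair. Let $K_e$ be the squared norm of column $e$. Averaging over the offsets gives $K/2\le\mathbb EK_e\le K$. Also $K_e$ is a sum of $q$ independent nonnegative terms, each at most $Nh^2(1+2h/r)\le10K$. Hence $\mathbb EK_e^2\le11K^2$.

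Condition on the offsets, and consider the inner product of two rows $x,x'$ of $\mathbf Z$ as a polynomial in the signs.

- Each nonconstant monomial occurs at most twice. So the variance is at most $2\sum_eZ_{xe}^2Z_{x'e}^2$.
- The mean vanishes unless the two rows have the same $j$ and share an active pair. For a given $x$, at most $1+4h/r$ rows $x'$ do so.
- The squared mean is at most $h\alpha\sum_eZ_{xe}^2$, by the Cauchy–Schwarz inequality.

Since $(1+4h/r)h\alpha\le12K$, we obtain
$$\mathbb E\|\mathbf Z\mathbf Z^T\|_F^2\le2\sum_e\mathbb EK_e^2+12K\sum_e\mathbb EK_e\le34\,dK^2 .$$

By the Paley–Zygmund inequality, $\|\mathbf Z\|_F^2\ge dK/4$ with probability at least $1/176$. By Markov's inequality, some outcome satisfies this, (ii), and $\|\mathbf Z\mathbf Z^T\|_F^2\lesssim dK^2$ together. The squared singular values of $\mathbf Z$ that exceed $K/8$ then sum to at least $dK/8$. By the Cauchy–Schwarz inequality there are $\gtrsim d$ of them. Weyl's inequality $s_{2i-1}(\mathbf Z/2)\le s_i(\mathbf M(\xi))+s_i(\mathbf M(-\xi))$ for singular values gives (iii) for one of $\mathbf M(\pm\xi)$. ∎

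**Two Bayes bounds.** Fix $\mathcal W$ from the lemma. Let the $p$ slices of $\mathcal U$ be $u_{\theta^{(1)}},\dots,u_{\theta^{(p)}}$. Give all coordinates independent priors with density $2\sin^2(\pi x)$ on $[0,1]$, whose Fisher information is $4\pi^2<40$. Slice $i$ of $b\,\mathcal U\diamond\mathcal W$ is $b\mathbf M\theta^{(i)}$. Let $\mathbf M_\Omega$ consist of the rows of $\mathbf M$ observed in that slice. By (F4), given $\Omega$, the Bayes squared error of the slice is at least
$$b^2\operatorname{tr}\Big[\mathbf M\big(40\mathbf I+2b^2\sigma^{-2}\mathbf M_\Omega^T\mathbf M_\Omega\big)^{-1}\mathbf M^T\Big].$$
Matrix inversion is operator convex, and $\mathbb E\mathbf M_\Omega^T\mathbf M_\Omega=\gamma\mathbf M^T\mathbf M$. So whenever the construction lies in $\mathfrak U$, (iii) gives
$$V\mathfrak R\gtrsim\min\Big\{b^2h\,pQ\alpha,\ \frac{\sigma^2pk}{\gamma h}\Big\}.\tag{10}$$

The information matrix vanishes on $\ker\mathbf M_\Omega$. Hence the error of the slice is also at least $b^2\|\mathbf M\Pi_0\|_F^2/40$, where $\Pi_0$ projects onto that kernel. Suppose $\gamma Q\le\epsilon_0d$, with $\epsilon_0$ small. By (ii) and Markov's inequality, $\operatorname{rank}\mathbf M_\Omega\le\epsilon_1d/2$ with probability at least $1/2$. In that case (iii) and the Eckart–Young theorem give $\|\mathbf M\Pi_0\|_F^2\gtrsim dK$. Therefore
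$$V\mathfrak R\gtrsim b^2h\,pQ\alpha\qquad\text{if }\gamma hQ\le\epsilon_0k.\tag{11}$$

**Rounding.** Let $\ell_0$ be the largest power of two not exceeding $P/2$. Round $n_1,n_2,s,r$ and $\kappa=c/b$ down to powers of two. Then decrease $s$, $\kappa$ and the rounded value $r'$ of $r$, if needed, until
$$s\le n_2\ell_0,\qquad\kappa\le s\wedge\ell_0,\qquad r'\le n_1\wedge n_2\wedge s .$$
By (1), each quantity loses a factor of at most 8. Below, $n_1,n_2,s,\kappa$ denote the rounded values, and unused slices are zero. Put $\mu_0=\kappa\wedge(s/n_2)\asymp\mu/b$.

**Case I: $\mathcal A=\mathcal U$ and $\mathcal B=b\mathcal W$.** Take $p=n_1$ and $k=\ell=\ell_0$. Then $pk\asymp D_1:=rn_1n_3$ and $Q\asymp qn_3$. The construction lies in $\mathfrak U$ if $q\le n_2$, $q\alpha\le s$ and $\alpha\le\kappa$.

Given a power of two $h\le\kappa$, take $\alpha=h\vee\mu_0$ and $q=n_2\wedge(s/\alpha)$. Then $qh\ge r'$ and $q\alpha\ge n_2\mu_0$. So (10) gives
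$$\mathfrak R\gtrsim\min\Big\{hb\mu,\ \frac{\sigma^2D_1}{mh}\Big\}.\tag{12}$$

Next let $\gamma\le\epsilon_0$, and take $\alpha=\kappa$. As $h\le\kappa$ and $q\le n_2\wedge(s/\kappa)$ vary, $hq$ takes every power of two in $[r',n_2\mu_0]$. The condition in (11) reads $hq\le\epsilon_0r/\gamma$, and it holds at $hq=r'$. The largest admissible value gives
$$\mathfrak R\gtrsim\min\{c\mu,\ bcD_1/m\}.\tag{13}$$

**Case II: $\mathcal A=\mathcal W^\top$ and $\mathcal B=b\,\mathcal U^\top$.** Take $p=s/k$. The construction lies in $\mathfrak U$ if $p\le n_2$, $q\le n_1$ and $\alpha\le\kappa$.

Given $h\le\kappa$, take $k=h\vee(s/n_2)$, $\alpha=\kappa\wedge k$, $q=n_1$ and $\ell=\ell_0$. Then $p\alpha\ge n_2\mu_0$ and $Q\asymp n_1n_3$. So (10) gives (12) with $s$ in place of $D_1$.

Next let $\gamma\le\epsilon_0$, and take $\alpha=\kappa$ and $k=\kappa\vee(s/n_2)$, so that $p\alpha=n_2\mu_0$. As $h\le\kappa$, $q\in[r',n_1]$ and $\ell\in[k,\ell_0]$ vary, $hq\ell$ takes every power of two in $[r'k,\kappa n_1\ell_0]$. The condition in (11) reads $hq\ell\le\epsilon_0rk/\gamma$, and it holds at the left endpoint. The largest admissible value gives (13) with $s$ in place of $D_1$.

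**Conclusion.** Since $D_1\vee s\gtrsim D$, both (12) and (13) hold with $D$ in place of $D_1$. In (12), choose the power of two $h\in[1,\kappa]$ nearest to $\sqrt{\sigma^2D/(mb\mu)}$. This gives $\mathfrak R\gtrsim\Psi(D,0)$. Combining it with (13) gives $\mathfrak R\gtrsim\Psi(D,D)$ when $\gamma\le\epsilon_0$. ∎

## Appendix E. Proofs of Propositions 5.1 and 7.1

*Proof of Proposition 5.1.* The Poisson family has Fisher information $1/x$. Bound (11) uses only that the averaged information matrix is finite and vanishes on $\ker\mathbf M_\Omega$. Finiteness holds because $\mathbb E\theta_e^{-1}<\infty$.

For (10) we add a background intensity. Here $\mu_0=\kappa$, so $\alpha=\kappa$ in both cases.

- In Case I, take $\mathcal A=(1+\mathcal U)/2$. The linear part of the map $\theta\mapsto\mathcal X/b$ on a slice becomes $\mathbf M/2$.
- In Case II, take $\mathcal A=(\mathcal W^\top+\kappa/k)/2$, and replace $\theta$ by $(1+\theta)/2$. The linear part becomes $\mathbf M/4$ plus a nonnegative matrix of rank one.

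In both cases every entry that depends on $\theta$ lies in $[b\kappa/4,b\kappa]$, so its Fisher information is $O(1/c)$. A rank-one perturbation removes at most one of the large singular values. It cannot decrease the largest one, since both matrices are entrywise nonnegative. Thus (iii) persists with other constants, and (10) holds with $\sigma^2=c$. ∎

*Proof of Proposition 7.1.* Take $h=1$, and let $\alpha$ be the largest power of two not exceeding $(c/b)^2/(C_1L)$, where $C_1$ is a large constant. In Lemma D.1, give $w_j$ the values $\xi_{jf}$, and replace $\theta$ by $\theta-\frac12$. The relevant matrix is now $\mathbf Z$. It satisfies (ii) and (iii), and each of its rows has at most $\alpha$ nonzero entries, all equal to $\pm1$. By Hoeffding's inequality, $\|\mathcal X\|_\infty\le c$ except with prior probability $2V^{1-2C_1}$.

If $D_1\ge s$, use Case I with $q=n_2$. Otherwise use Case II with $k=s/n_2$, $q=n_1$ and $\ell=\ell_0$. In both cases $pQ\asymp V$, and $m\le D/C$ implies the condition in (11). The Bayes risk is therefore $\gtrsim b^2\alpha\asymp c^2/(C_1L)$.

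An estimator may be assumed to take values in $[-c,c]$. The prior mass outside $\mathfrak U^\pm$ then contributes $O(c^2V^{3-2C_1})$ to its Bayes risk, which is negligible for large $C_1$. ∎

## Appendix F. Proof of Theorem 7.1

**Upper bound.** Scale so that $c=1$. By the normalization in Remark 3.1, both factors have entries in $[0,1]$.

For each tube $a$ of either factor, let $\bar a$ be the least integer power of two that is at least $\|a\|_1\vee r^{-1}$. Independently for all tubes, replace $a$ by $\bar a1_{\{t\}}$ with probability $a(t)/\bar a$ for each $t$, and by zero with the remaining probability. The random product has mean $\mathcal X^*$. Each of its tubes has sum at most
$$4\sum_l(\|a_{il}\|_1+r^{-1})(\|b_{lj}\|_1+r^{-1})\le16n_3,$$
where $a_{il}$ and $b_{lj}$ are the tubes of the factors.

Let $\mathfrak E$ be the set of all products of factors of this single-spike form whose tube sums are at most $16n_3$. It does not depend on $\mathcal X^*$. Since $r\le2^{n_3}$, a factor tube has $O(n_3^2)$ possible values, so $\log|\mathfrak E|\lesssim r(n_1+n_2)\log n_3$.

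Divide each tube of $\mathcal E\in\mathfrak E$ by $16n_3$, and append a coordinate so that it becomes a probability vector $P^{\mathcal E}_{ij}$. The corresponding vectors for $\mathcal X^*$ are $P_{ij}^*=\sum_{\mathcal E}\pi^*_{\mathcal E}P^{\mathcal E}_{ij}$, with one distribution $\pi^*$ for all $(i,j)$.

Start from the uniform distribution $\pi$ on $\mathfrak E$, and process the observed tubes in order. At each step predict $\widehat P_{ij}=\sum_{\mathcal E}\pi_{\mathcal E}P^{\mathcal E}_{ij}$ for all $(i,j)$. After seeing tube $(i,j)$, apply the EM update
$$\pi'_{\mathcal E}=\pi_{\mathcal E}\sum_tP^{\mathcal E}_{ij}(t)\,\frac{P^*_{ij}(t)}{\widehat P_{ij}(t)} .$$
This is again a probability vector, and it stays positive on the support of $\pi^*$. As in [25], Jensen's inequality gives
$$\mathrm{KL}(\pi^*\|\pi)-\mathrm{KL}(\pi^*\|\pi')\ge\mathrm{KL}(P^*_{ij}\|\widehat P_{ij}).$$
So the right-hand sides sum to at most $\log|\mathfrak E|$ over the $T$ steps.

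Put $\widehat{\mathcal X}_{ijt}=1\wedge16n_3\widehat P_{ij}(t)$. The KL divergence dominates $\sum_t(\sqrt{P^*(t)}-\sqrt{\widehat P(t)})^2$, and $(x-y)^2\le4(\sqrt x-\sqrt y)^2$ on $[0,1]$. Hence the mean squared error on tube $(i,j)$ is at most $64\,\mathrm{KL}(P^*_{ij}\|\widehat P_{ij})$. Each sampled tube is independent of the prediction made before it. By convexity, the average of the $T$ predictions has risk at most $64\log|\mathfrak E|/T$.

**Lower bounds.** By transposition, assume $n_1\ge n_2$. Let $\chi_f(t)=\cos(2\pi ft/n_3)$ and $J=\lfloor\log_3n_3\rfloor$, and let $F=\{1,3,\dots,3^{J-1}\}$. For signs $\theta_f$, the Riesz product $a=\prod_{f\in F}(1+\theta_f\chi_f)$ is nonnegative. The combinations of elements of $F$ with coefficients in $\{0,\pm1\}$ are distinct modulo $n_3$. Therefore
$$a*\frac{1+\chi_f}{n_3}=1+\frac{\theta_f}2\chi_f\qquad(f\in F).\tag{14}$$

Put $q=n_2\wedge\lfloor n_1n_2/(2T)\rfloor$. Form $G=r|F|\wedge\lfloor n_2/q\rfloor$ disjoint groups of $q$ lateral indices, labeled by distinct pairs $(l,f)$. For $j$ in group $(l,f)$, let tube $(l,j)$ of $\mathcal B$ be $(2c/3)(1+\chi_f)/n_3$. All other tubes of $\mathcal B$ are zero. Let each tube $(i,l)$ of $\mathcal A$ be a Riesz product with independent uniform signs $\theta_{ilf}$.

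By (14), the product has entries in $[0,c]$. The sign $\theta_{ilf}$ affects only the $q$ tubes in row $i$ and group $(l,f)$. With probability at least $1/2$, none of them is sampled. The Bayes risk is therefore
$$\gtrsim c^2Gq/n_2\gtrsim c^2\min\{1,\ rn_1|F|/T\}.$$

For signed factors, take $F=\{1,\dots,\lfloor(n_3-1)/2\rfloor\}$ and $a=1+\sum_{f\in F}\theta_f\chi_f$. Identity (14) still holds, and now $|F|\asymp n_3$. ∎
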